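# The Exact Sample Cost of Learning Causal Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenewald et al. (2019) find the root of an $n$-node causal tree from $O(\log(n/\delta)/\epsilon^2)$ interventional samples. We ask what a given tree costs exactly, and which algorithm attains that cost. For every tree of pathwidth $o(\log n)$, with arbitrary and unequal edge mechanisms bounded away from degeneracy, we give an explicit formula for the optimal expected number of samples up to a factor $1+o(1)$. The information greedy algorithm attains it, even on the trees where that algorithm is exponentially suboptimal without noise. The central node algorithm attains it when all edges share one mechanism, but can otherwise lose a factor of order $\epsilon^{-2}$. On arbitrary trees, we show that the central node algorithm uses about $(\ln n+\frac12\ln\frac1\delta)/\epsilon^2$ samples at most. Both constants are optimal in the worst case as $\epsilon\to0$.

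## 1 Introduction

Observational data determine a causal tree without colliders up to the location of its root. Locating the root requires interventions, and each interventional sample is expensive.

Greenewald et al. (2019) compare two Bayesian rules for this task. The *central node* algorithm intervenes at a centroid of the posterior. The *information greedy* algorithm intervenes where the expected drop in posterior entropy is largest. Without noise, they show that the first is within a factor 2 of optimal and that the second can be exponentially suboptimal. They remark that nearly the same gap persists under noise. Their sample bound concerns a third algorithm, and depends only on the number of nodes and the weakest edge.

We ask how the shape of the tree and its individual mechanisms determine the number of samples. The answer rests on two kinds of informative intervention. Along a long path, a sample is one use of a channel with two inputs, and is worth that channel's capacity. At a node with many plausible branches, a sample tests all of them at once, and is worth a Kullback–Leibler divergence. We split the entropy of the root between these two regimes and price each part at its own rate. The resulting formula reverses the noiseless ranking of the two algorithms.

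*Thin Tree Assumption:* The formula is asymptotically exact when a typical node lies below $o(\log n)$ light edges of a heavy path decomposition. This covers all trees of pathwidth or depth $o(\log n)$, including paths, stars, caterpillars, and the counterexample of Greenewald et al. Our worst-case result needs no assumption on shape.

### 1.1 Related Work

**Experimental Design.** Squires et al. (2020) and Choo et al. (2022) extend adaptive search beyond trees, with noiseless interventions. Elahi et al. (2024) and Xu & Zhang (2026) give instance-dependent sample bounds aimed at the coefficient of $\ln(1/\delta)$. Our main concern is the term of order $\ln n$. General guarantees for greedy rules under noise lose logarithmic factors (Chen et al., 2015; Gan et al., 2021).

**Search on Structured Data.** Without noise, the factor 2 for centroids is tight (Berendsohn et al., 2023), and Szyfelbein (2025) gives a constant-factor approximation for unequal query costs. With noise, sharp constants are known for search on a line (Burnashev & Zigangirov, 1974; Ben-Or & Hassidim, 2008; Gretta & Price, 2024). They are also known for the worst case over graphs when every answer has the same error probability (Dereniowski et al., 2025). Jedynak et al. (2012) prove that a greedy rule is optimal for entropy loss when arbitrary subsets may be queried through one fixed channel. We know of no earlier leading constant that depends on the shape of a tree or on unequal edges.

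We borrow the entropy-drop method from that literature. Heavy paths are due to Sleator & Tarjan (1983), and Laber & Molinaro (2011) combined them with entropy bounds for noiseless tree search. The rate at a high-degree node is an instance of capacity per unit cost (Verdú, 1990).

## 2 Problem Statement

Binary variables $X_v$ have a known observational law that is Markov on a tree $G$ with $n\ge2$ nodes. All causal edges point away from a uniformly distributed root $R$. At each step the experimenter chooses a node $v$ and receives one sample from $\mathsf{do}(X_v=1)$. Logarithms are natural unless a base is shown.

For adjacent $v,u$, let $P_u$ be the law of $X_u$, and let $Q_{vu}$ be its law given $X_v=1$.

**Condition 1** (Edge strength). *$|P_u(1)-Q_{vu}(1)|\ge\epsilon$ for every ordered adjacent pair.*

**Condition 2** (Positivity). *$P_u(1),Q_{vu}(1)\in[\epsilon,1-\epsilon]$ for every ordered adjacent pair.*

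Condition 1 is that of Greenewald et al., imposed for every candidate root. The model is *homogeneous* if $(P_u,Q_{vu})$ is the same for all ordered adjacent pairs.

The *direction* of a node $r$ from $v$ is $0$ if $r=v$. Otherwise it is the neighbor of $v$ on the path to $r$.

**Lemma 1** (Greenewald et al., 2019, Lemma 1 and Appendix B). *For a sample at $v$, the vector $Y$ of values at the neighbors of $v$ is sufficient for $R$. If $R$ has direction $j$, then $Y$ has the product law $M_j$ in which $Y_u\sim P_u$ for $u=j$ and $Y_u\sim Q_{vu}$ for $u\ne j$.*

Write $I_v(x)$ for the mutual information between $Y$ and a direction with law $x$, and $e_j$ for the point mass at direction $j$. For a law $q$ of the root, $I_v(q)$ means $I_v$ of the induced direction law. A node $v$ is *central* for $q$ if every component of $G-v$ has mass at most $1/2$.

---

**Algorithm 1** Bayesian root search, with two choices of target

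1. Let $q$ be uniform.
2. While $\max_r q(r)\le1-\delta$:
   - Choose $v$ maximizing $I_v(q)$ (*information greedy*), or choose $v$ central for $q$ (*central node*).
   - Take one sample at $v$ and update $q$ by Bayes' rule.
3. Output $\arg\max_r q(r)$.

---

Ties between central nodes are broken by a fixed order. Let $T_{IG}$ and $T_{CN}$ be the expected numbers of samples of the two rules. Let $T_{opt}$ be the infimum over all adaptive, possibly randomized algorithms with error probability at most $\delta\le1/2$. Errors and expectations include the randomness of $R$.

## 3 Exact sample cost and optimal algorithms

### 3.1 The cost of a tree

Hang $G$ from any node, called the *anchor*. This orientation is unrelated to the causal one. Let $G_v$ consist of $v$ and all nodes below it.

**Definition 1** (Spines and fibers). *Each node $v$ other than the anchor may declare one edge to a lower neighbor $v^+$ to be heavy. All other edges are light. A spine is a maximal path of heavy edges, possibly a single node. The fiber of $v$ is $F_v=G_v\setminus G_{v^+}$, or $F_v=G_v$ if $v$ declares no heavy edge. Put*
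$$\ell=\frac1n\sum_v|F_v|.$$

Thus $\ell-1$ is the average number of light edges above a node. The *standard* choice takes $v^+$ to have the largest subtree, which minimizes $\ell$. It gives $\ell\le2+\log_2n$, and $\ell\le1+\text{depth}$.

It also gives $\ell\le2k+2$ for pathwidth $k$. Indeed, a path joining the first and last bags of a path decomposition meets every bag, so deleting it lowers the pathwidth. Two levels of spines suffice to cover that path, and the bound follows by induction.

**Definition 2** (Prices). *A heavy edge $vv^+$ has price $1/C_v$, and a light edge from $v$ down to $u$ has price $1/D_{vu}$, where*
$$C_v=\max_{\alpha\in[0,1]}I_v\big(\alpha e_{v^+}+(1-\alpha)e_{v^-}\big),\qquad D_{vu}=\mathrm{KL}(P_u\|Q_{vu}),$$
*and $v^-$ is the upper neighbor of $v$.*

Let $S_t(v)$ be the union of the fibers of all nodes reachable from $v$ along heavy edges of price greater than $t$. The *cost* of the tree is
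$$\boxed{\ \Phi=\int_0^\infty\sum_v\frac{|F_v|}{n}\ln\frac{|S_t(v)|}{|F_v|}\,dt\;+\sum_{\substack{vu\text{ light}\\ u\text{ below }v}}\frac{|G_u|}{n}\cdot\frac{\ln(|F_v|/|G_u|)}{D_{vu}}\ }$$
The first term pays for locating the root along spines, using cheaper edges before dearer ones. The second pays for choosing among the light branches at a node.

### 3.2 Optimality of the information greedy algorithm

The following theorem is proved in Appendix C.

**Theorem 1.** *For all $\epsilon,\eta>0$ there is a constant $K$ such that, for every model satisfying Conditions 1 and 2 and every choice of anchor and heavy edges,*
$$\Phi-(\eta+K\delta)\ln n-K\ell\ \le\ T_{opt}\ \le\ T_{IG}\ \le\ \Phi+\eta\ln n+K\Big(\ell+\ln\frac1\delta\Big).$$
*In particular, if $\epsilon$ is fixed, $\delta\to0$ and $\ell+\ln(1/\delta)=o(\ln n)$, then*
$$T_{opt}\sim T_{IG}\sim\Phi.$$

The algorithm does not use the decomposition. Since one can always arrange $\ell=O(\ln n)$, the theorem also shows that, for fixed $\epsilon$ and $\delta$, information greedy uses $O(\ln n)$ samples on every tree. This is the optimal order.

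### 3.3 The central node algorithm on thin trees

Part (a) below is proved in Appendix C and part (b) in Appendix D.

**Theorem 2.** *(a) For homogeneous models, Theorem 1 also holds with $T_{CN}$ in place of $T_{IG}$.*

*(b) For each $\epsilon\le1/4$ there are paths satisfying Conditions 1 and 2 on which, with $\delta=1/\ln n$,*
$$\liminf_{n\to\infty}\frac{T_{CN}}{T_{IG}}\ge\frac1{16\epsilon^2}.$$

### 3.4 The central node algorithm on arbitrary trees

In the *symmetric model of strength $\epsilon$*, the root is a fair bit and every other node copies its causal parent with probability $\frac12+\epsilon$. The next theorem, proved in Appendix E, sharpens Theorem 4 of Greenewald et al. It applies to the unmodified algorithm that they simulate.

**Theorem 3.** *(a) Under Condition 1 alone, on every tree,*
$$T_{CN}\le\Big(\frac1{\epsilon^2}+1\Big)\ln n+\frac{\ln(1/\delta)}{2\epsilon^2}+O\Big(\frac{\sqrt{\ln(n/\delta)}}{\epsilon^2}\Big),$$
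*with an absolute implied constant.*

*(b) For the symmetric model of fixed strength $\epsilon\le1/4$ on a path, as $n\to\infty$ and $\delta\to0$,*
$$T_{opt}\ge(1-o(1))\,\frac{\ln n+\frac12\ln(1/\delta)}{C(\epsilon)},$$
*where $C(\epsilon)=\frac12\mathrm{KL}\big(\mathrm{Bern}(\frac12+\epsilon)\,\|\,\mathrm{Bern}(\frac12)\big)=\epsilon^2+\frac23\epsilon^4+\cdots$.*

## 4 Examples

Consider the symmetric model. The two relevant neighbors of a spine node agree with probability $1/2$, in which case the sample is uninformative. Otherwise they point toward the root with probability $\frac12+\epsilon$. Hence $C_v=C(\epsilon)\approx\epsilon^2$, while $D_{vu}=D=-\frac12\ln(1-4\epsilon^2)\approx2\epsilon^2$.

| Tree | Optimal cost, to first order |
|---|---|
| Path | $\ln n/C(\epsilon)$ |
| Star | $\ln n/D$ |
| Path of $n^a$ nodes, each carrying $n^{1-a}$ leaves | $\big(a/C(\epsilon)+(1-a)/D\big)\ln n$ |
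| Counterexample of Greenewald et al. | $\ln n/D$ |

For the last row, declare no heavy edges, so that $\ell=O(\log\log n)$. Without noise a star takes one intervention and a path about $\log_2n$. With weak edges their costs differ by a factor tending to 2.

The error term in Theorem 1 cannot be made $o(\ell)$. On the complete binary tree, the standard choice gives $\Phi=\ln n/C(\epsilon)+O(1)$, and declaring no heavy edges gives $\Phi=\ln n/D+O(1)$. These differ by $\Theta(\ln n)$, and both have $\ell=\Theta(\ln n)$.

## 5 Conclusion

On thin trees, the sample cost of finding the root has an explicit leading term, and maximizing information one sample at a time attains it. The central node algorithm attains it for equal edges and has sharp worst-case constants for weak edges.

We have not determined the leading constant when $\ell=\Theta(\log n)$, as on the complete binary tree. Also open are the exact cost of a general tree when $\ln(1/\delta)\asymp\ln n$, and the gain from choosing the intervention value in asymmetric models.

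# Supplementary material

In Appendices A–D, implied constants depend only on $\epsilon$, except that $O_\eta$ may also depend on $\eta$. We write $q|A$ for $q$ conditioned on $A$.

## A Information in one sample

**Lemma 2.** *Fix $v$, write $I=I_v$, and assume Condition 1.*

*(a) For distinct neighbors $u,u'$, we have $I(\frac12e_u+\frac12e_{u'})\ge\epsilon^2/(1+\epsilon^2)$.*

*(b) Suppose $x_u\le1/2$ for every neighbor $u$. Then $I(x)\ge\frac{\epsilon^2}2(1-x_0)$. Also $I(x)\ge(1-2x_0)c$ for any common lower bound $c\ge0$ on the quantities in (a).*

*Assume also Condition 2.*

*(c) $|I(x)-I(x')|=O(\|x-x'\|_1)$. In particular, $I(x)=O(1-x_j)$ for every direction $j$.*

*(d) If $x_0=0$, then $I(x)=\sum_ux_uD_{vu}-O(\max_ux_u)$.*

*Proof.* (a) Let a uniform sign $\xi$ select direction $u$ or $u'$. Let $g,g'\ge\epsilon$ be the two gaps in Condition 1. With suitable signs, $W=\pm Y_u\pm Y_{u'}$ has $\mathrm{Cov}(\xi,W)=(g+g')/2$ and $\mathrm{Var}\,W\le(1+gg')/2$. Pinsker's inequality and Cauchy–Schwarz give
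$$I\ge\tfrac12\mathbb E\big[\mathbb E(\xi|Y)^2\big]\ge\frac{(g+g')^2}{4(1+gg')}\ge\frac{\epsilon^2}{1+\epsilon^2}.$$

(b) The admissible $x$ form a polytope with vertices $e_0$, $\frac12(e_0+e_u)$ and $\frac12(e_u+e_{u'})$. In a convex combination representing $x$, the first kind has weight at most $x_0$, and the first two kinds together have weight at most $2x_0$. The second kind has $I\ge\epsilon^2/2$ by Pinsker's inequality. Now use (a) and concavity of $I$.

(c) Put $M_x=\sum_jx_jM_j$. Any two laws $M_j$ differ in at most two coordinates, so $\mathrm{KL}(M_j\|M_{x'})=O(1)$ by convexity. We have $I(x)\le\sum_jx_j\mathrm{KL}(M_j\|M_{x'})$, with equality at $x=x'$. Subtract, and then exchange $x$ and $x'$. The last claim uses $I(e_j)=0$.

(d) We have $I(x)=\sum_ux_uD_{vu}-\mathrm{KL}(M_x\|M_0)$. The coordinates are independent under $M_0$, so
$$\mathrm{KL}(M_x\|M_0)\le\chi^2(M_x\|M_0)=\sum_ux_u^2\,\chi^2(P_u\|Q_{vu})=O(\max_u x_u).\qquad\square$$

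## B The posterior mass of a connected set settles quickly

Below, a step is *marked* according to the history and the chosen target, before its sample is seen.

**Lemma 3.** *Let $Z_t$ be a nonnegative supermartingale. Suppose that at each marked step $0<z_-\le Z_t\le z_+$, and the conditional expectation of $Z_{t+1}$ is at most $e^{-\gamma}Z_t$. Then the expected number of marked steps is at most $1+(1+\ln(z_+/z_-))/\gamma$.*

*Proof.* Let $\tau_m$ be the time of mark number $m+1$. Optional stopping and induction give $\mathbb E[Z_{\tau_m};\tau_m<\infty]\le z_+e^{-\gamma m}$. Hence $\mathbb P(\tau_m<\infty)\le\min\{1,(z_+/z_-)e^{-\gamma m}\}$. Sum over $m\ge0$. $\square$

**Lemma 4.** *Assume Conditions 1 and 2, and fix $c_0=c_0(\epsilon)>0$. Let $A$ be a connected set such that $G-A$ has $k$ components. For any algorithm, with current posterior $q$ and target $v$:*

*(i) The expected number of steps with $I_v(q)\ge c_0$ and $\zeta\le q(A)\le1-\zeta$ is $O\big(k\frac{|A|}n\zeta^{-1}\ln\frac2\zeta\big)$.*

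*(ii) If $A=\{r\}$, the expected number of steps with $I_v(q)\ge c_0(1-q(r))$ and $\frac12\le q(r)\le1-\delta$ is $O\big(\frac kn\ln\frac2\delta\big)$.*

*Proof.* Mark the steps being counted, and let $B_1,\dots,B_k$ be the components. Put
$$\Lambda_i=\frac{q(B_i)}{q(A)},\qquad\Lambda=\sum_i\Lambda_i,\qquad Z=\sum_i\sqrt{\Lambda_i}.$$
Then $\sqrt\Lambda\le Z\le\sqrt{k\Lambda}$.

Let $d_i$ be the probability that independent draws from $q|A$ and $q|B_i$ have different directions from $v$. Put $d=\sum_i\Lambda_id_i/\Lambda$.

*At marked steps $d=\Omega(1)$.* Let $x,y,z$ be the direction laws under $q$, $q|A$ and $q|A^c$, and let $j$ maximize $y_j$. Then
$$1-d=\sum_iy_iz_i\le\min\{y_j,\ z_j+1-y_j\}.$$
Thus $1-y_j\le d$ and $1-z_j\le2d$, so $1-x_j\le2d$. For a singleton we have exactly $1-x_j=(1-q(r))d$. In both cases Lemma 2(c) gives $d=\Omega(1)$.

*Contraction.* Let $M_B$ denote the current law of $Y$ given $R\in B$. At least one of $A$ and $B_i$ avoids $v$. Being connected, it lies in a single direction $u$. Comparing the coordinate $Y_u$ gives $\mathrm{TV}(M_A,M_{B_i})\ge\epsilon d_i$.

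Now condition on $R\in A$, so that $Y\sim M_A$. The update multiplies $\Lambda_i$ by $M_{B_i}(Y)/M_A(Y)$. The square root of this factor has mean at most $1-\mathrm{TV}(M_A,M_{B_i})^2/2$. Using $\sqrt{\Lambda_i}\ge\Lambda_i/\sqrt\Lambda$ and Jensen's inequality, the expected decrease of $Z$ is at least
$$\frac{\epsilon^2}2\sum_i\sqrt{\Lambda_i}\,d_i^2\ \ge\ \frac{\epsilon^2}2\sqrt\Lambda\,d^2\ \ge\ \frac{\epsilon^2d^2}{2\sqrt k}\,Z.$$

Lemma 3 therefore applies with $\gamma=\Omega(k^{-1/2})$. At marked steps $\Lambda\in[\zeta,1/\zeta]$ in case (i), and $\Lambda\in[\delta,1]$ in case (ii). Given $R\in A$, the number $N$ of marks thus has mean $O(k\ln\frac2\zeta)$ or $O(k\ln\frac2\delta)$, respectively. Finally,
$$\mathbb E\sum_{t\text{ marked}}q_t(A)=\frac{|A|}n\,\mathbb E[N\mid R\in A],$$
and each summand is at least $\zeta$ in case (i) and at least $1/2$ in case (ii). $\square$

## C Proof of Theorems 1 and 2(a): The exact cost

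We construct a potential that starts near $\Phi$. Apart from the few steps counted by Lemma 4, no sample lowers it by much more than 1 in expectation, and a greedy sample lowers it by nearly 1.

Take $\eta$ small in terms of $\epsilon$, and put $\zeta=\eta^2$. It suffices to prove the bounds with $O(\eta)$ in place of $\eta$.

### C.1 The potential

By Lemma 2(a), Pinsker's inequality and Condition 2, all prices are $\Theta(1)$. An edge has *level* $j$ if its price lies in $((j-1)\eta,j\eta]$. Levels range over $1,\dots,J$, with $J\eta=O(1)$. The *type* of a heavy edge $vv^+$ consists of its level and a maximizer $\alpha$ from Definition 2, rounded down to a multiple of $\eta$.

Deleting some heavy edges breaks the spines into pieces. The union of the fibers of a piece is a *segment*. It is connected, and its complement has at most two components. We use two kinds:

- The *level-$j$ segments*, for $0\le j\le J$, arise by deleting all heavy edges of level at most $j$.
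- The *$\theta$-segments* arise by deleting all heavy edges of one type $\theta$.

The subtree below a light edge is a level-0 segment, and the fibers are the level-$J$ segments. In each of these $O(\eta^{-2})$ families, the sizes of the segments sum to $n\ell$.

For a segment $A$, let $H_q(A)$ be the entropy under $q|A$ of which constituent fiber contains $R$. Let $A_{vj}$ be the union of the subtrees hanging from $v$ by light edges of level $j$. Let $\tilde H_q(A_{vj})$ be the entropy under $q|A_{vj}$ of which of those subtrees contains $R$. Define
$$V(q)=\eta\sum_{j=0}^{J-1}\ \sum_{A\text{ of level }j}q(A)H_q(A)+\sum_v\sum_{j=1}^Jj\eta\,q(A_{vj})\tilde H_q(A_{vj}).$$
Let $\Pi_v(q)$ be the expected decrease of $V$ after one sample at $v$.

The root can be described in *stages*. First name its fiber on the top spine. Then name its light subtree within that fiber, or the fiber's own node. Then name its fiber on the top spine of that subtree, and so on. The chain rule splits both $H(q)$ and $I_v(q)$ into nonnegative terms, one for each spine and one for each fiber.

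The part of $V$ belonging to a stage uses the entropy of that stage's choice conditioned on a function of that choice, with total weight at most $J\eta$. Applying the chain rule once more gives:

> (∗) A stage contributes to $V$ at most $J\eta$ times its entropy term. It contributes to $\Pi_v$ between $0$ and $J\eta$ times its information term.

In particular,
$$0\le V(q)\le J\eta\,H(q),\qquad0\le\Pi_v(q)\le J\eta\,I_v(q)=O(1).\tag{1}$$

At the uniform prior $q_0$, the first sum in $V$ is a Riemann sum for the integral in $\Phi$. The integrand is nonincreasing and at most $\ln n$, so the error is at most $\eta\ln n$. In the second sum, rounding prices costs at most $\eta\ln n$. Replacing $|F_v|$ by $|A_{vj}|$ inside the logarithm costs at most $J\eta\,\ell\ln(J+1)$. Hence
$$V(q_0)=\Phi+O(\eta\ln n)+O_\eta(\ell).\tag{2}$$

### C.2 Progress of one sample

Fix $c_0=c_0(\epsilon)>0$ with $c_0\le\epsilon^2/4$ and $J\eta\,c_0\le1$. Call a step *informative* if $I_v(q)\ge c_0$. Call $q$ *settled* if every singleton, every level-$j$ segment and every $\theta$-segment has mass below $\zeta$ or above $1-\zeta$.

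**Lemma 5.** *At an informative step with $q$ settled, $\Pi_v(q)\le1+O(\eta)$. Moreover, $\Pi_v(q)\ge1-O(\eta)$ if $v$ maximizes $I_v(q)$, or if the model is homogeneous and $v$ is central.*

*Proof.* Write $I=I_v(q)$. By Lemma 2(c), every direction from $v$ has mass at most $1-\Omega(1)$.

**Case 1: $q(F_v)>1-\zeta$.** Since $q$ is settled, $v$ and each of its light subtrees have mass below $\zeta$. By Lemma 2(c), the stage $F_v$ has information term
$$q(F_v)\,I_v(q|F_v)=I-O(\zeta).$$
By (∗), all other stages together contribute $O(\zeta)$ to $\Pi_v$. Lemma 2(d), applied to each $q|A_{vj}$, now gives
$$\Pi_v=\sum_{j=1}^Jj\eta\Big(\sum_{u:\,G_u\subseteq A_{vj}}q(G_u)D_{vu}-O(\zeta)\Big)+O(\zeta),$$
where $u$ ranges over the light lower neighbors of $v$. Here $j\eta D_{vu}=1+O(\eta)$, the masses $q(G_u)$ sum to $1-O(\zeta)$, and $J\zeta=O(\eta)$. Thus $\Pi_v=1+O(\eta)$, which proves both claims.

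**Case 2: $q(F_v)<\zeta$.** Then $v$ has a heavy edge $vv^+$, and both the upward and the downward direction have mass $\Omega(1)$. Consider only segments of the spine through $v$, and call one *dominant* if its mass exceeds $1-\zeta$.

A dominant segment contains both $v$ and $v^+$. The level-0 segment contains $G_{v^+}$, so it is dominant. Let $m\ge1$ be the first level with no dominant segment. Then $m$ is at most the level of $vv^+$, so $m\eta\le1/C_v+\eta$.

At each level, only the segment $A$ containing $v$ contributes to $\Pi_v$, since every other segment lies in a single direction. The expected decrease of $q(A)H_q(A)$ is
$$q(A)\,I_v(q|A)-q(F_v)\,I_v(q|F_v).$$
This is $I-O(\zeta)$ at levels below $m$, and $O(\zeta)$ at the others. At level 0 it is the information term of this spine, so by (∗) the other stages contribute $O(\zeta)$. Therefore
$$\Pi_v=m\eta\,I+O(\zeta).\tag{3}$$
Lemma 2(c) gives $I\le C_v+O(\zeta)$, and the upper bound follows.

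For the lower bound, we claim that some type $\theta$ of level $m$ has no dominant $\theta$-segment. Otherwise, intersect the dominant segments of all these types with the dominant segment of level $m-1$. There are at most $1/\eta+1$ such types, so the result is a level-$m$ segment of mass $1-O(\eta)$. Since $q$ is settled, it is dominant, contradicting the choice of $m$.

All $\theta$-segments of the spine therefore have mass below $\zeta$. As $ww^+$ runs down the edges of type $\theta$, the mass $q(G_{w^+})$ falls from above $1-2\zeta$ to below $\zeta$, in steps smaller than $\zeta$. Each of these nodes also has $q(F_w)<\zeta$. So for one of them, the direction law is within $O(\eta)$ of the maximizing input in Definition 2. For that node,
$$I_w(q)\ge C_w-O(\eta),\qquad m\eta\,C_w\ge1.$$

If $v$ is greedy, then $I\ge I_w(q)$. If the model is homogeneous, symmetry and concavity show that each quantity in Lemma 2(a) equals $C_w$. A central $v$ then has $I\ge(1-2\zeta)C_w$ by Lemma 2(b). In both cases (3) gives $\Pi_v\ge1-O(\eta)$. $\square$

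### C.3 Summing over the run

Apply Lemma 4(i) to all the segments, for which $k\le2$, and to all singletons, whose degrees sum to less than $2n$. For any algorithm, the expected number of informative steps with $q$ not settled is then $O_\eta(\ell)$.

*Lower bound.* Consider an algorithm with error at most $\delta$ and stopping time $\tau$ of finite mean. Steps that are not informative have $\Pi_v\le1$ by (1). Optional stopping, (1) and Lemma 5 give
$$V(q_0)-\mathbb EV(q_\tau)\le(1+O(\eta))\,\mathbb E\tau+O_\eta(\ell).$$
Fano's inequality and (1) give $\mathbb EV(q_\tau)=O(1+\delta\ln n)$. Together with (2), $\ell\ge1$ and $\Phi=O(\ln n)$, this proves the lower bound.

*Upper bound.* By Lemma 2(b), both rules in Algorithm 1 satisfy
$$I_v(q)\ge\frac{\epsilon^2}2\big(1-\max_rq(r)\big).$$
So every step with $\max_rq(r)\le1/2$ is informative. By Lemma 4(ii), summed over $r$, the remaining steps number $O(\ln\frac2\delta)$ in expectation.

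Apart from $O_\eta(\ell)+O(\ln\frac2\delta)$ steps in expectation, Lemma 5 thus gives $\Pi_v\ge1-O(\eta)$. This holds for information greedy always, and for the central node rule in homogeneous models. All $\Pi_v$ are nonnegative, and their expected sum is at most $V(q_0)$. Equation (2) gives the upper bound. The stopping rule ensures error at most $\delta$.

Finally, each sample carries $O(1)$ information, so $T_{opt}=\Omega(\ln n)$ for large $n$ by Fano's inequality. Letting $n\to\infty$ and then $\eta\to0$ gives the asymptotic statement. $\square$

## D Proof of Theorem 2(b): A counterexample for the central node algorithm

Start with the symmetric path of strength $\epsilon$, and put $m=\lceil\ln^2n\rceil$. Let $\tau$ be the running time of the central node algorithm. By Theorem 2(a) and Markov's inequality, truncating the algorithm at $m$ steps leaves its error $o(1)$. The lower bound of Theorem 1 then gives
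$$\mathbb E\min(\tau,m)\ge(1-o(1))\frac{\ln n}{C(\epsilon)}.\tag{4}$$

Now select each node independently with probability $(\ln n)^{-5}$, and raise the strength of all edges at selected nodes to $1/4$. The marginals remain uniform. By Lemma 1, the runs in the two models can be coupled to agree until a target is within distance 1 of a selected node. This happens in the first $m$ steps with probability at most $3m(\ln n)^{-5}=o(1/m)$. So (4) also holds in the new model, on average over the selection.

With probability $1-o(1/m)$, every $\lceil\ln^7n\rceil$ consecutive nodes include a selected one. Fix a selection that has this property and satisfies (4).

Anchor the path at an endpoint and use the standard heavy edges. For $t\ge1/C(1/4)$, every $S_t(v)$ on the long spine has $O(\ln^7n)$ nodes. Hence $\Phi\le\ln n/C(1/4)+O(\ln\ln n)$, and Theorem 1 gives
$$\liminf\frac{T_{CN}}{T_{IG}}\ge\frac{C(1/4)}{C(\epsilon)}\ge\frac1{16\epsilon^2}.$$
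The last step holds because the power series of $C(\epsilon)/\epsilon^2$ has nonnegative coefficients. $\square$

## E Proof of Theorem 3: Worst-case constants

### E.1 Upper bound

Let $\eta\le1/4$. For $0<\beta\le1/2$, let $N(\beta)$ be the expected number of steps at which the target is $R$ and $\eta\le q(R)\le1-\beta$.

Condition on $R=r$. Let $B_u$ be the component of $G-r$ containing the neighbor $u$, and put
$$Z=\sum_u\big(q(B_u)/q(r)\big)^\eta.$$
Each ratio is a nonnegative supermartingale, so $Z$ is one too. A sample at $r$ multiplies term $u$, in expectation, by $\sum_yP_u(y)^\eta Q_{ru}(y)^{1-\eta}$. The Gibbs variational formula and Pinsker's inequality give
$$-\ln\sum_yP_u(y)^\eta Q_{ru}(y)^{1-\eta}=\min_W\big\{\eta\,\mathrm{KL}(W\|P_u)+(1-\eta)\mathrm{KL}(W\|Q_{ru})\big\}\ge2\eta(1-\eta)\epsilon^2.$$
At counted steps, $\beta^\eta\le Z\le\deg(r)\,\eta^{-\eta}$. Lemma 3 and $\mathbb E\ln\deg(R)\le\ln2$ yield
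$$N(\beta)\le\frac{\ln(1/\beta)}{2(1-\eta)\epsilon^2}+O\Big(\frac1{\eta\epsilon^2}\Big).$$

At a central node $v$ with $x_0=q(v)$, Lemma 2(a,b) gives
$$1\le(1+\epsilon^{-2})I_v(q)+\min(1,2x_0).$$
Moreover,
$$\min(1,2x_0)\le2\eta+x_0\mathbf 1\{x_0\ge\eta\}+x_0\mathbf 1\{\eta\le x_0\le1-\eta\}.$$
Here $x_0$ is the conditional probability that $v=R$, and $x_0\le1-\delta$ until the algorithm stops. The information terms sum to at most $\ln n$ in expectation. Summing up to a finite horizon and letting the horizon grow,
$$(1-2\eta)\,T_{CN}\le(1+\epsilon^{-2})\ln n+N(\delta)+N(\eta).$$
Take $\eta=\min\{1/4,(\ln(n/\delta))^{-1/2}\}$. $\square$

### E.2 Lower bound

Write $C=C(\epsilon)$. In this model $\mathrm{KL}(Q_{vu}\|P_u)=2C$. Also $D=\mathrm{KL}(P_u\|Q_{vu})\le\frac83\epsilon^2\le4C$, because $\epsilon\le1/4$. Fix an algorithm with error at most $\delta$ and finite expected running time. Call a sample *near* if its target is within distance 1 of $R$.

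*Samples before the first near one.* Let $\sigma$ be the number of samples taken before the algorithm first requests a near sample or stops. Consider an observer who sees these samples and is told at each time $t$ whether $\sigma=t$.

These announcements carry total information at most $H(\sigma)\le1+\ln(1+\mathbb E\sigma)$. Each sample seen by the observer has at most two possible directions, so it carries information at most $C$. At time $\sigma$ the observer can list three nodes that contain $R$ with probability at least $1-\delta$. Fano's inequality gives
$$C\,\mathbb E\sigma+1+\ln(1+\mathbb E\sigma)\ge(1-\delta)\ln n-\ln6.$$
Therefore $\mathbb E\sigma\ge(1-o(1))\ln n/C$.

*Near samples.* Let $N_v$ count the samples at $v$, and let $\delta_r$ be the error probability given $R=r$. For adjacent $r,r'$, only samples at $r$ or $r'$ distinguish the two roots. The chain rule for divergence, followed by data processing on the event that the output is $r$, gives
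$$2C\,\mathbb E_rN_r+D\,\mathbb E_rN_{r'}\ge(1-\delta_r)\ln\frac1{\delta_{r'}}-\ln2.$$
This is the change-of-measure argument of Kaufmann et al. (2016, Lemma 1).

By Markov's inequality, all but an $o(1)$ fraction of nodes $r$ are interior and have error at most $\delta\ln(1/\delta)$ at $r$ and at both neighbors. For such $r$, average the last display over the two neighbors and use $D/2\le2C$. The expected number of near samples is then at least $(1-o(1))\ln(1/\delta)/(2C)$.

The two counts concern disjoint sets of samples, so they add. $\square$
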